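\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\textsc{CC}\xspace}
\newcommand{\CCC}{\textsc{CCC}\xspace}
\newcommand{\WCCC}{\textsc{WCCC}\xspace}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\obj}{\mathrm{obj}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\lp}{\mathrm{lp}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Approximating (Weighted) Chromatic Correlation Clustering\\ via a Compact LP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textsc{Chromatic Correlation Clustering} admits a $(2+\varepsilon)$-approximation, even with weights that satisfy the probability constraints. Abbasi, An, Byrka, Lee, and Shin proved this by nearly solving the exponential-size chromatic cluster LP, using preclustering, the Sherali--Adams hierarchy, and correlated rounding.

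We give a short proof that needs none of these tools. A single variance calculation shows that an explicit LP of polynomial size approximates the chromatic cluster LP within a factor of $1+\varepsilon$. The resulting algorithm is deterministic, and the only outside result it relies on is that linear programs can be solved in polynomial time.
\end{abstract}

\section{Introduction}

In \textsc{Correlation Clustering} (\CC), every pair of vertices is marked as similar or dissimilar, and one looks for a partition that contradicts as few marks as possible~\cite{BBC}. Rounding the standard LP relaxation gives a ratio of $2.06$~\cite{CMSY}. Ratios below $2$ came first from the Sherali--Adams hierarchy~\cite{CLN,CLLN} and then from the \emph{cluster LP} of Cao et al.~\cite{Cao24}, which has a variable for every possible cluster.

In \textsc{Chromatic Correlation Clustering} (\CCC)~\cite{Bonchi}, similar pairs and clusters both have colors, and a similar pair is satisfied only inside a cluster of its own color. In the weighted version (\WCCC), each pair carries a probability distribution over the possible marks. Abbasi, An, Byrka, Lee, and Shin~\cite{Abbasi} gave a randomized $(2+\varepsilon)$-approximation for both problems. They compute, in time $n^{\mathsf{poly}(1/\varepsilon)}$, a solution to a chromatic version of the cluster LP whose value is within $1+\varepsilon$ of the best clustering, and they round it at a loss of $2$. For unweighted \CCC, Fan, Lee, and Lee~\cite{FLL} independently solved the same LP and obtained a ratio of $1.64$ by a finer rounding.

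The factor-$2$ rounding is easy, and the difficulty lies in solving the LP. Both papers follow the method of~\cite{Cao24}. They turn a constant-factor approximation into a preclustering, bound the number of pairs it leaves undecided, solve a Sherali--Adams relaxation, draw clusters from it by correlated rounding~\cite{RT}, and repair the samples to restore feasibility.

In this paper, we prove the results of Abbasi et al.\ directly (Theorems~\ref{thm:main} and~\ref{thm:lp}). The statements become slightly stronger: the algorithm is deterministic, its exponent is $O(\varepsilon^{-2})$, and its guarantee holds against the fractional optimum.

The idea is as follows. The cost of a colored cluster $S$ is a quadratic function $\frac12(d^\top x+x^\top Ax)$ of its indicator vector $x$. Any guess $g$ for the vector $Ax$ gives a convex, piecewise linear upper bound on this function. We estimate $Ax$ from $O(\varepsilon^{-2})$ random vertices of $S$ and \emph{scale the estimate up} by $1+\varepsilon/4$. The scaling leaves a margin that absorbs small sampling errors, so that the slack in the bound is governed by the variance of the estimate rather than its standard deviation. The variance, in turn, is paid for by the cost of $S$ itself. Hence a polynomial-size list of convex upper bounds is nearly tight on every cluster, and one LP optimizes over the whole list.

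Several ingredients are borrowed. Linearizing a quadratic program by enumerating small samples is due to Arora, Karger, and Karpinski~\cite{AKK}, whose error is an additive $\varepsilon n^2$. Samples from an unknown cluster are used, after preclustering, in~\cite{Comb,Cao25}. Charging the vertices that a sample handles badly to the cost of the solution is familiar from~\cite{GG,KS}. We merge the upper bounds into one LP as in Balas's disjunctive programming~\cite{Balas}, and we keep supports small in the manner of Koller and Megiddo~\cite{KM}. The rounding is the cluster-based algorithm of~\cite{Cao24,Abbasi,FLL}, derandomized by a standard averaging argument (cf.~\cite{vZW,GS}). What we believe to be new is Theorem~\ref{thm:seed} and the compact LP that it yields.

The closest earlier simplification is due to Garc\'ia-Soriano and Schohn~\cite{GS}. For monochromatic \CC, they already avoid preclustering and approximate the fractional optimum deterministically. They run the ellipsoid method with an approximate separation oracle for the dual. The oracle has separate algorithms for clusters of large, small, and intermediate cost, and the last of these combines a localization procedure with the weak regularity lemma. Our proof shares two elementary observations with theirs: the quadratic form of the cost, and inequality~\eqref{eq:charge}, whose unweighted monochromatic case is their Lemma~4.1(e). It needs no case distinction on the cost, no localization, no regularity lemma, and no separation oracle, and it covers colors and weights at no extra effort. Their method has the better running time, $2^{\mathsf{poly}(1/\varepsilon)}n^{O(1)}$, and also returns a dual solution.

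\section{Problem definitions}

An instance of \WCCC has a complete graph $(V,E)$ on $n$ vertices, a nonempty set $L$ of colors, and rational weights $w^\ell(e)\ge 0$ for $e\in E$ and $\ell\in L$ such that
\[
  w^+(e):=\sum_{\ell\in L}w^\ell(e)\le 1.
\]
The remainder $1-w^+(e)$ is the ``$-$'' weight of $e$. A solution partitions $V$ into clusters and gives each cluster a color. An edge $e$ costs $w^+(e)$ if its endpoints are separated, and $1-w^\ell(e)$ if they share a cluster of color $\ell$. We write $\opt$ for the minimum total cost. \CCC is the special case in which every weight is $0$ or $1$.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1]$, there is a deterministic $(2+\varepsilon)$-approximation algorithm for \WCCC, and hence for \CCC. It runs in time $n^{O(\varepsilon^{-2})}\mathsf{poly}(N)$, where $N$ is the length of the input.
\end{theorem}

After decreasing $\varepsilon$ by a factor of at most $2$, we may assume that $1/\varepsilon$ is an integer. We write $t_+:=\max\{t,0\}$, applied coordinatewise to vectors, and $\one_S$ for the indicator vector of $S\subseteq V$. The following is the only result that we use without proof.

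\begin{fact}[see~\cite{Schrijver}]\label{fact:lp}
An optimal solution to a feasible rational LP with bounded objective can be found in polynomial time. If the LP consists of $m$ equations in nonnegative variables, one can find such a solution with at most $m$ nonzero entries.
\end{fact}

\section{Chromatic cluster LP}

This section recalls the relaxation and rounds it at a loss of $2$.

\medskip\noindent\textbf{The relaxation.}
For $S\subseteq V$ and $\ell\in L$, let
\[
  \cost(S,\ell):=\frac12\sum_{u\in S,\,v\notin S}w^+(uv)+\sum_{e\in E:\,e\subseteq S}\bigl(1-w^\ell(e)\bigr).
\]
The \emph{chromatic cluster LP}~\cite{Abbasi,FLL} has a variable $z^\ell_S$ for every color $\ell$ and nonempty set $S$:
\begin{align*}
  \min\quad & \textstyle \obj(z):=\sum_{S,\ell}\cost(S,\ell)\,z^\ell_S\\
  \text{s.t.}\quad & \textstyle\sum_{S\ni v,\,\ell}z^\ell_S=1 \qquad \forall v\in V,\\
  & z\ge 0.
\end{align*}
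Let $\lp$ be its optimal value. The cost of a solution to \WCCC is the sum of $\cost(S,\ell)$ over its colored clusters, so $\lp\le\opt$.

\medskip\noindent\textbf{Rounding.}
A vector $z$ is always given as the list of its nonzero entries.

\begin{theorem}\label{thm:round}
From a feasible $z$, one can compute in deterministic polynomial time a solution to \WCCC of cost at most $2\,\obj(z)$.
\end{theorem}
\begin{proof}
Let $\kappa_e(S,\ell)$ be $0$, $w^+(e)$, or $1-w^\ell(e)$ when $S$ contains zero, one, or two endpoints of $e$, respectively. Give edge $e$ the budget $b_e:=\sum_{S,\ell}z^\ell_S\,\kappa_e(S,\ell)\ge0$. Since $\sum_e\kappa_e(S,\ell)\le2\,\cost(S,\ell)$, the budgets sum to at most $2\,\obj(z)$.

Start with $U:=V$. While $U\neq\emptyset$, pick $(S,\ell)$ in the support of $z$ such that $S\cap U\ne\emptyset$ and
\begin{equation}\label{eq:budget}
  \sum_{e\subseteq U}\kappa_e(S,\ell)\;\le\sum_{e\subseteq U:\;e\cap S\neq\emptyset}b_e.
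\end{equation}
Output the cluster $S\cap U$ with color $\ell$, and remove it from $U$.

To see that such a pair exists, sum each side of~\eqref{eq:budget} over all $(S,\ell)$ with weights $z^\ell_S$. The left side gives exactly $\sum_{e\subseteq U}b_e$. The right side gives at least as much, because the sets meeting any given edge have total weight at least $1$. Both sides vanish when $S$ misses $U$, and some set in the support meets $U$. So~\eqref{eq:budget} holds for some pair in the support that meets $U$.

The left side of~\eqref{eq:budget} is the final cost of the edges inside $U$ that meet $S$, and the right side is their budget. Every edge plays this role in exactly one iteration, so the total cost is at most $\sum_e b_e$.
\end{proof}

\section{Convex upper bounds}

It remains to solve the chromatic cluster LP nearly optimally. To prepare for this, we build a short list of convex functions that bound the cost from above, and show that every colored cluster has a nearly tight bound in the list.

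\subsection{Constructing the bounds}

Define a vector $d$ and, for each color $\ell$, a symmetric matrix $A^\ell$ by
\[
  d_v:=1+\sum_{u\ne v}w^+(uv),\qquad
  A^\ell_{vv}:=-1,\qquad
  A^\ell_{uv}:=1-w^\ell(uv)-w^+(uv)\quad(u\ne v).
\]
All entries of $A^\ell$ lie in $[-1,1]$. For $x\in[0,1]^V$, let
\[
  f^\ell(x):=\tfrac12\bigl(d^\top x+x^\top A^\ell x\bigr).
\]

\begin{lemma}\label{lem:f}
We have $f^\ell(\one_S)=\cost(S,\ell)$ for all $S\subseteq V$. Moreover, $f^\ell$ is concave in each single coordinate and nonnegative on $[0,1]^V$.
\end{lemma}
\begin{proof}
In $2f^\ell(\one_S)$, the constant $1$ in $d_v$ cancels $A^\ell_{vv}$ for each $v\in S$. An edge $e$ leaving $S$ contributes $w^+(e)$, and an edge $e=uv$ inside $S$ contributes $2w^+(e)+2A^\ell_{uv}=2(1-w^\ell(e))$. This proves the identity. As a function of $x_v$ alone, $f^\ell$ is a quadratic with leading coefficient $-\frac12$, hence concave. Its minimum over the cube is therefore attained at some $\one_S$, where it is nonnegative.
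\end{proof}

Fix $\delta:=\varepsilon/4$ and $k:=8/\varepsilon^2$.

\begin{definition}[Seed]
A \emph{seed} is a tuple $\gamma=(\ell,s,u_1,\dots,u_k)\in L\times\{1,\dots,n\}\times V^k$. Its color is $\ell(\gamma):=\ell$. It determines a vector $g^\gamma\in\mathbb{R}^V$ and a function $F^\gamma$ on $[0,1]^V$ by
\[
  g^\gamma_v:=(1+\delta)\,\frac sk\sum_{i=1}^kA^\ell_{u_iv},
  \qquad
  F^\gamma(x):=\frac12\sum_{v\in V}\Bigl[(d_v+g^\gamma_v)\,x_v+\bigl((A^\ell x)_v-g^\gamma_v\bigr)_+\Bigr].
\]
\end{definition}

There are $|L|\,n^{k+1}$ seeds. Each $F^\gamma$ is an upper bound on $f^{\ell(\gamma)}$: for $x\in[0,1]^V$ and $r:=A^{\ell(\gamma)} x-g^\gamma$,
\begin{equation}\label{eq:gap}
  F^\gamma(x)-f^{\ell(\gamma)}(x)=\frac12\sum_{v\in V}\bigl[(r_v)_+-x_vr_v\bigr]\ge0.
\end{equation}

\subsection{Choosing a seed}

\begin{theorem}\label{thm:seed}
For every nonempty $S\subseteq V$ and every $\ell\in L$, some seed $\gamma$ of color $\ell$ satisfies
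$F^\gamma(\one_S)\le(1+\varepsilon)\,\cost(S,\ell)$.
\end{theorem}
\begin{proof}
Write $A:=A^\ell$ and $s:=|S|$. Let $\sigma_v:=-1$ for $v\in S$ and $\sigma_v:=1$ for $v\notin S$. If $S$ had cost zero, the row of $A$ at every $u\in S$ would equal $\sigma$. In general, the cost bounds the total deviation:
\begin{equation}\label{eq:charge}
  \sum_{u\in S}\sum_{v\in V}(1-\sigma_vA_{uv})\le4\,\cost(S,\ell).
\end{equation}
Indeed, the term for $v=u$ is $0$. For $v\notin S$, the term is $w^\ell(uv)+w^+(uv)\le2w^+(uv)$. For $v\in S\setminus\{u\}$, it is $2-w^\ell(uv)-w^+(uv)\le2(1-w^\ell(uv))$, and each edge inside $S$ occurs twice.

Draw $u_1,\dots,u_k$ independently and uniformly from $S$, and let $\gamma:=(\ell,s,u_1,\dots,u_k)$. Set
\[
  Y_v:=\frac1k\sum_{i=1}^k\sigma_vA_{u_iv},
  \qquad
  \mu_v:=\E[Y_v]=\frac1s\sum_{u\in S}\sigma_vA_{uv}.
\]
At $x=\one_S$, the summand in~\eqref{eq:gap} equals $(\sigma_vr_v)_+$, and $\sigma_vr_v=s\,(\mu_v-(1+\delta)Y_v)$. By Lemma~\ref{lem:f}, therefore,
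\begin{equation}\label{eq:slack}
  F^\gamma(\one_S)-\cost(S,\ell)=\frac s2\sum_{v\in V}\bigl(\mu_v-(1+\delta)Y_v\bigr)_+.
\end{equation}

Every real $t$ satisfies $t-\delta\le t^2/(4\delta)$, since $(t-2\delta)^2\ge0$. Thus
\[
  \mu_v-(1+\delta)Y_v=(\mu_v-Y_v-\delta)+\delta(1-Y_v)\le\frac{(\mu_v-Y_v)^2}{4\delta}+\delta(1-Y_v).
\]
The right side is nonnegative because $Y_v\le1$, so it also bounds the positive part of the left side. As $Y_v$ is the average of $k$ independent variables in $[-1,1]$ with mean $\mu_v$, its variance is at most $(1-\mu_v^2)/k\le2(1-\mu_v)/k$. Hence
\[
  \E\Bigl[\bigl(\mu_v-(1+\delta)Y_v\bigr)_+\Bigr]\le\Bigl(\frac1{2\delta k}+\delta\Bigr)(1-\mu_v)=\frac\varepsilon2\,(1-\mu_v).
\]
The expectation of~\eqref{eq:slack} is thus at most $\frac\varepsilon4\sum_vs(1-\mu_v)$. This sum is the left side of~\eqref{eq:charge}, so the expectation is at most $\varepsilon\,\cost(S,\ell)$. Some outcome of $\gamma$ does at least as well.
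\end{proof}

\section{Solving the chromatic cluster LP}

We now turn Theorem~\ref{thm:seed} into an algorithm.

\begin{theorem}\label{thm:lp}
A feasible solution $z$ to the chromatic cluster LP with $\obj(z)\le(1+\varepsilon)\,\lp$ and at most $n$ nonzero entries can be computed deterministically in time $n^{O(\varepsilon^{-2})}\mathsf{poly}(N)$.
\end{theorem}

We first allow the clusters themselves to be fractional. A \emph{mixture} is a finite list of triples $(\lambda_j,x^j,\ell_j)$ with $\lambda_j\ge0$, $x^j\in[0,1]^V$, $\ell_j\in L$, and $\sum_j\lambda_jx^j=\one_V$. Its \emph{value} is $\sum_j\lambda_jf^{\ell_j}(x^j)$, which is nonnegative by Lemma~\ref{lem:f}.

\medskip\noindent\textbf{Seed LP.}
For every seed $\gamma$, introduce variables $\lambda_\gamma\in\mathbb{R}$ and $y^\gamma,p^\gamma\in\mathbb{R}^V$. One may think of $\lambda_\gamma$ as the number of clusters that use $\gamma$, and of $y^\gamma$ as the sum of their indicator vectors.
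\begin{align}
  \min\quad & \textstyle\frac12\sum_\gamma\sum_{v}\bigl[(d_v+g^\gamma_v)\,y^\gamma_v+p^\gamma_v\bigr]\notag\\
  \text{s.t.}\quad & \textstyle\sum_\gamma y^\gamma_v=1 && \forall v,\label{eq:cover}\\
  & 0\le y^\gamma_v\le\lambda_\gamma,\qquad p^\gamma_v\ge0,\qquad p^\gamma_v\ge(A^{\ell(\gamma)}y^\gamma)_v-\lambda_\gamma g^\gamma_v && \forall\gamma\;\forall v.\label{eq:cone}
\end{align}

\begin{lemma}\label{lem:mixture}
A mixture of value at most $(1+\varepsilon)\,\lp$ can be computed in time $n^{O(\varepsilon^{-2})}\mathsf{poly}(N)$.
\end{lemma}
\begin{proof}
We first exhibit a cheap solution to the seed LP. Let $z$ be optimal for the chromatic cluster LP, and start with all variables at zero. For each $(S,\ell)$, take the seed $\gamma$ from Theorem~\ref{thm:seed} and add
\[
  z^\ell_S\cdot\bigl(1,\;\one_S,\;(A^\ell\one_S-g^\gamma)_+\bigr)
  \quad\text{to}\quad(\lambda_\gamma,y^\gamma,p^\gamma).
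\]
Each added triple satisfies the homogeneous linear constraints~\eqref{eq:cone}, so the sums satisfy them too. Constraint~\eqref{eq:cover} holds because $z$ is feasible. Each addition raises the objective by $z^\ell_SF^\gamma(\one_S)\le(1+\varepsilon)\,z^\ell_S\,\cost(S,\ell)$, for a total of at most $(1+\varepsilon)\,\lp$.

Conversely, take any feasible solution to the seed LP. A seed with $\lambda_\gamma=0$ has $y^\gamma=0$ and contributes a nonnegative amount to the objective. For a seed with $\lambda_\gamma>0$, let $x^\gamma:=y^\gamma/\lambda_\gamma\in[0,1]^V$. By~\eqref{eq:cone} and~\eqref{eq:gap}, this seed contributes at least
\[
  \lambda_\gamma F^\gamma(x^\gamma)\ge\lambda_\gamma f^{\ell(\gamma)}(x^\gamma).
\]
By~\eqref{eq:cover}, the triples $(\lambda_\gamma,x^\gamma,\ell(\gamma))$ with $\lambda_\gamma>0$ thus form a mixture whose value is at most the objective. In particular, the objective is bounded below by $0$.

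The seed LP has $O(|L|\,n^{k+2})$ variables and constraints, with coefficients of polynomial length. We solve it by Fact~\ref{fact:lp} and return the corresponding mixture.
\end{proof}

\noindent\textbf{Making the clusters integral.}
By concavity, rounding the coordinates of each $x^j$ independently would not increase the expected value. We round one coordinate at a time, keep both outcomes, and prune the list after each step.

\begin{lemma}\label{lem:split}
From a rational mixture, one can compute in polynomial time a feasible solution $z$ to the chromatic cluster LP that has at most $n$ nonzero entries and whose objective is at most the value of the mixture.
\end{lemma}
\begin{proof}
For each vertex $v$ in turn, perform two steps.
\begin{enumerate}
\item Replace each triple $(\lambda,x,\ell)$ by $(\lambda(1-x_v),x',\ell)$ and $(\lambda x_v,x'',\ell)$, where $x'$ and $x''$ are obtained from $x$ by setting coordinate $v$ to $0$ and $1$, respectively. Since $x=(1-x_v)x'+x_vx''$, the result is a mixture. Its value is no larger, by the concavity in Lemma~\ref{lem:f}.
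\item Keep the vectors and colors fixed, and choose new weights $\lambda_j\ge0$ that minimize the value subject to the $n$ equations $\sum_j\lambda_jx^j=\one_V$. This LP is feasible and bounded, so Fact~\ref{fact:lp} gives an optimum with at most $n$ nonzero weights. Discard the other triples.
\end{enumerate}
The data of each LP depend only on the instance and on the current vectors and colors. Every coordinate of these vectors is $0$, $1$, or a number from the input mixture, so all $n$ LPs have polynomial size.

At the end, all vectors are indicator vectors. For nonempty $S$, let $z^\ell_S$ be the total weight of the triples with vector $\one_S$ and color $\ell$. Then $z$ is feasible, and $\obj(z)$ is the value of the final mixture by Lemma~\ref{lem:f}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:lp} and~\ref{thm:main}]
Lemmas~\ref{lem:mixture} and~\ref{lem:split} together give Theorem~\ref{thm:lp}. Apply it with $\varepsilon/2$ in place of $\varepsilon$, and round the result by Theorem~\ref{thm:round}. The clustering obtained costs at most $2(1+\varepsilon/2)\,\lp\le(2+\varepsilon)\,\opt$.
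\end{proof}

\end{document}
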